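\documentclass[11pt]{article}

\usepackage[top=25mm,bottom=30mm,left=30mm,right=30mm]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{bm}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\def\e{\bm{e}} \def\f{\bm{f}} \def\g{\bm{g}} \def\h{\bm{h}}
\def\p{\bm{p}} \def\x{\bm{x}} \def\z{\bm{z}}
\def\D{\bm{D}} \def\N{\bm{N}} \def\P{\bm{P}} \def\W{\bm{W}} \def\X{\bm{X}}
\def\Pib{\bm{\Pi}}
\def\LC{\mathcal{L}} \def\FC{\mathcal{F}} \def\GC{\mathcal{G}}
\def\Real{\mathbb{R}}

\title{Convex Programming Based Spectral Clustering: \\
A Short Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
 Spectral clustering places the nodes of a graph in Euclidean space and then groups the
 resulting points. Mizutani's algorithm ELLI does the grouping with a minimum-volume
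 enclosing ellipsoid, and he proved that it returns a partition of minimal conductance when
 the graph is sufficiently well-clustered. We give a short, self-contained proof of this
 theorem. It is based on a maximum principle: a nonzero combination of the bottom eigenvectors
 of the normalized Laplacian can attain its largest absolute value only at a node that has
 the largest degree in its cluster. This tells us which points the ellipsoid touches without
 our having to determine the ellipsoid. It also shows that the successive projection algorithm
 can replace the ellipsoid with no loss in the guarantee.
\end{abstract}

\section{Introduction}

Clustering a graph means splitting its nodes into $k$ groups with little edge weight running
between them. Spectral clustering \cite{Shi00, Ng02} approaches this task by using $k$
eigenvectors of a Laplacian as coordinates for the nodes and then grouping the points so
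obtained, usually by the $k$-means method.

Peng et al.\ \cite{Pen17} explained its success in terms of the ratio $\Upsilon$ of the
$(k+1)$th smallest eigenvalue of the normalized Laplacian to the $k$-way conductance.
When $\Upsilon$ is large, the graph is said to be well-clustered, and the $k$-means method
approximates an optimal partition. Their bounds were sharpened in \cite{Kol16, Miz21b, Mac22}.
Mizutani \cite{Miz21a} proposed another way of grouping, called ELLI. It encloses the points
in an origin-centered ellipsoid of minimum volume, takes the points on the boundary as seeds,
and sends each node to the seed nearest to it in angle. His main theorem says that ELLI
recovers an optimal partition exactly once $\Upsilon$ is above an explicit threshold.

\subsection{Our Contributions}

\begin{itemize}
 \item We give a simpler proof of Mizutani's theorem, which is Theorem \ref{Theo: main} below.
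       The original proof rotates the eigenvectors onto the cluster indicators, bounds the
       inverse of a perturbed matrix of seeds, and solves the ellipsoid problem through its
       optimality conditions. We need none of these steps. We use one Rayleigh quotient
       estimate, a maximum principle that follows from it in a few lines,
       and the triangle inequality for angles.

 \item The proof gives a little more at no extra cost. The constant
       $17 - 12\sqrt{2} \approx 0.029$ in the theorem may be raised to
       $\sin(\pi/8) \approx 0.383$. Moreover, the theorem remains true when the successive
       projection algorithm (SPA) is used in place of the ellipsoid, which answers a question
       raised in \cite{Miz21a}.
\end{itemize}

Section \ref{Sec: prelim} fixes the terminology. Section \ref{Sec: results} states the algorithm
and the theorem and discusses earlier work. Section \ref{Sec: analysis} contains the proof,
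and Section \ref{Sec: NMF} treats SPA.

\medskip \noindent
{\it Notation.}
We write $\f(v)$ for the $v$th entry of a vector $\f$, and $\e_v$ for the $v$th standard basis
vector. The Euclidean and maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and
$\angle(\x, \z) \in [0, \pi]$ is the angle between nonzero vectors $\x$ and $\z$.

\section{Preliminaries} \label{Sec: prelim}

\subsection{Graphs and Laplacians}

Let $G$ be a graph on $V = \{1, \ldots, n\}$ with a symmetric nonnegative weight matrix
$\W = [w(u,v)]$ and positive degrees $d_u = \sum_v w(u,v)$. Put
$\D = \mathrm{diag}(d_1, \ldots, d_n)$. The normalized Laplacian
$\LC = \D^{-1/2}(\D - \W)\D^{-1/2}$ satisfies
\begin{equation} \label{Exp: form}
 \g^\top \LC \g = \sum_{u < v} w(u,v) \, (\h(u) - \h(v))^2
 \quad \text{for } \g = \D^{1/2}\h .
\end{equation}
Let $0 = \lambda_1 \le \cdots \le \lambda_n$ be its eigenvalues and $\f_1, \ldots, \f_n$
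corresponding orthonormal eigenvectors. Fix an integer $k$ with $1 \le k < n$.
Node $v$ is embedded as the $v$th column $\p_v \in \Real^k$ of
$\P = [\f_1, \ldots, \f_k]^\top$. We write $\FC$ for the span of $\f_1, \ldots, \f_k$ and
$\Pib = \P^\top \P$ for the orthogonal projection onto $\FC$.

\subsection{Conductance}

For $S, T \subseteq V$, put $\mu(S) = \sum_{u \in S} d_u$ and
$w(S,T) = \sum_{u \in S} \sum_{v \in T} w(u,v)$. The \emph{$k$-way conductance} of $G$ is
\begin{equation*}
 \phi_k(G) = \min_{\{S_1, \ldots, S_k\}} \ \max_{i} \frac{w(S_i, V \setminus S_i)}{\mu(S_i)},
\end{equation*}
where $\{S_1, \ldots, S_k\}$ ranges over the partitions of $V$ into $k$ nonempty clusters.
A minimizer is called an \emph{optimal} partition. We set $\Upsilon = \lambda_{k+1} / \phi_k(G)$,
allowing $\Upsilon = \infty$ when $\phi_k(G) = 0 < \lambda_{k+1}$.

From now on, $\{S_1, \ldots, S_k\}$ is a fixed optimal partition. Define
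\begin{equation*}
 a_v = \sqrt{\frac{d_v}{\mu(S_i)}} \ \text{ for } v \in S_i,
 \qquad
 \g_i = \sum_{v \in S_i} a_v \e_v .
\end{equation*}
The \emph{normalized indicators} $\g_1, \ldots, \g_k$ are orthonormal, and we write $\GC$ for
their span. Let $r_i$ be a node of largest degree in $S_i$, called its \emph{representative},
and let $R = \{r_1, \ldots, r_k\}$.

\section{Algorithm and Analysis Results} \label{Sec: results}

\subsection{Description of the Algorithm}

Algorithm \ref{Alg: ELLI} is ELLI. The matrix $\X$ in Step 2 describes the smallest
ellipsoid of the form $\{\z : \z^\top \X \z \le 1\}$ that contains the embedded nodes.
The maximum exists because every feasible $\X$ has
$\mathrm{tr}\,\X = \sum_v \p_v^\top \X \p_v \le n$. We describe SPA in Section \ref{Sec: NMF};
as we will see, ELLI never calls it under the hypothesis of the theorem.

\begin{algorithm}[h]
 \caption{ELLI \cite{Miz21a}}
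 \label{Alg: ELLI}
 \smallskip
 Input: $\LC$ and $k$. \quad Output: $\{T_1, \ldots, T_k\}$.
 \begin{enumerate}
  \item Compute $\p_1, \ldots, \p_n$.
  \item Maximize $\det \X$ over symmetric positive definite $k \times k$ matrices $\X$ with
        $\p_v^\top \X \p_v \le 1$ for all $v \in V$.
        Let $I = \{v : \p_v^\top \X \p_v = 1\}$ be the set of \emph{active} nodes.
        If $|I| > k$, reduce $I$ to $k$ nodes by SPA.
  \item Write $I = \{u_1, \ldots, u_k\}$ and $\bar{\p}_v = \p_v / \|\p_v\|_2$.
        For each $v \in V$, choose an $i$ that maximizes $\bar{\p}_{u_i}^\top \bar{\p}_v$
        and put $v$ in $T_i$.
 \end{enumerate}
\end{algorithm}

\subsection{Results of Performance Analysis}

Let $\theta_{\min}$ and $\theta_{\max}$ be the smallest and largest of the ratios
$a_v / a_{r_i} = \sqrt{d_v / d_{r_i}}$, taken over all $i$ and all
$v \in S_i \setminus \{r_i\}$. As in \cite{Miz21a}, set
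\begin{equation*}
 \alpha = \min_i a_{r_i}
 \quad \text{and} \quad
 \theta = \min \Bigl\{ \tfrac{1}{2}(1 - \theta_{\max}), \ (17 - 12\sqrt{2})\,\theta_{\min} \Bigr\}.
\end{equation*}

\begin{theo}[Theorem 2 of \cite{Miz21a}] \label{Theo: main}
 If $\Upsilon > 4k / (\theta\alpha)^2$, then ELLI returns the optimal partition
 $\{S_1, \ldots, S_k\}$.
\end{theo}

The hypothesis entails $\lambda_{k+1} > 0$ and $\theta > 0$. Beyond this, the proof uses only
two properties of $\theta$, both immediate from its definition:
\begin{align}
 a_v &\le (1 - 2\theta) \, a_{r_i} && \text{for } v \in S_i \setminus \{r_i\},
 \label{Exp: upper} \\
 \theta\alpha &\le a_v \sin(\pi/8) && \text{for } v \in V.
 \label{Exp: lower}
\end{align}
For (\ref{Exp: lower}), note that $a_v \ge \theta_{\min}\alpha$ and
$17 - 12\sqrt{2} < \sin(\pi/8)$. Both properties survive if $17 - 12\sqrt{2}$ is replaced by
$\sin(\pi/8)$ in the definition of $\theta$, and hence so does the theorem.

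\subsection{Related Work}

The only earlier proof of Theorem \ref{Theo: main} that we know of is the one in \cite{Miz21a}.
It starts from the structure theorem of Peng et al.\ \cite{Pen17}, as extended in \cite{Miz21b},
which supplies an orthogonal matrix aligning the eigenvectors with the normalized indicators.
For Step 2, it applies a singular value perturbation bound to $[\p_{r_1}, \ldots, \p_{r_k}]$,
estimates the coordinates of the other points in this basis, and invokes Corollary 4 of
\cite{Miz14}, which identifies the ellipsoid by the Karush-Kuhn-Tucker conditions.
For Step 3, it develops two propositions and a lemma on spherical caps.
Macgregor and Sun \cite{Mac22} later found a short proof of a structure theorem for their
analysis of the $k$-means method. It bears only on the first of these ingredients.

Several parts of our argument are known, although we prove all that we use.
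Lemma \ref{Lemm: Rayleigh} combines the projection step of \cite{Pen17} with the computation
behind the easy direction of the higher-order Cheeger inequality \cite{Lee14}.
Sinop made this computation for edge expansion in Lemma 2.13 of \cite{Sin16}, and
the idea of comparing the two subspaces in the spectral norm is central to his paper.
That a minimum ellipsoid has at least $k$ active points goes back to John \cite{Joh48};
see also Lemma 11 of \cite{Miz14}.
The identity in (\ref{Exp: sum}) is the usual formula for the Frobenius distance between two
projections, and it is close to the counting in Theorem 1 of \cite{Mac22}.
The picture of clusters as narrow cones around orthogonal axes is found in
\cite{Ng02, Sch15, Dam16} as well as \cite{Miz21a}.
What we add is the maximum principle, Proposition \ref{Prop: max}, and its use in Step 2.

\section{Analysis of the Algorithm} \label{Sec: analysis}

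Throughout this section we assume the hypothesis of Theorem \ref{Theo: main}, that is,
\begin{equation} \label{Exp: gap}
 4k / \Upsilon < (\theta\alpha)^2 .
\end{equation}
The following lemma is the only place where the Laplacian enters.

\begin{lemm} \label{Lemm: Rayleigh}
 Every $\g \in \GC$ satisfies $\|\g - \Pib\g\|_2^2 \le (2/\Upsilon) \, \|\g\|_2^2$.
\end{lemm}
\begin{proof}
 We have $\g = \D^{1/2}\h$, where $\h$ takes a constant value $h_i$ on each $S_i$, and so
 $\|\g\|_2^2 = \sum_i h_i^2 \mu(S_i)$. Expanding $\g$ in eigenvectors, and then using
 (\ref{Exp: form}) and $(h_i - h_j)^2 \le 2h_i^2 + 2h_j^2$, we get
 \begin{align*}
  \lambda_{k+1} \|\g - \Pib\g\|_2^2 \le \g^\top \LC \g
  &= \sum_{i < j} w(S_i, S_j)(h_i - h_j)^2 \\
  &\le 2 \sum_i h_i^2 \, w(S_i, V \setminus S_i)
  \le 2 \phi_k(G) \|\g\|_2^2 . \qedhere
 \end{align*}
\end{proof}

\subsection{Step 2}

\begin{theo} \label{Theo: step 2}
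 The set of active nodes is $R$.
\end{theo}

On each cluster, a vector of $\GC$ is proportional to $\sqrt{d_v}$, so its absolute value
peaks at a representative. The key is that $\FC$ inherits this property.

\begin{prop}[Maximum principle] \label{Prop: max}
 If $\f \in \FC$ is nonzero and $v \notin R$, then $|\f(v)| < \|\f\|_\infty$.
\end{prop}
\begin{proof}
 Since $2/\Upsilon < 1$, Lemma \ref{Lemm: Rayleigh} shows that $\Pib$ is injective on $\GC$.
 As $\dim \GC = \dim \FC$, we can write $\f = \Pib\g$ with $\g = \sum_i y_i \g_i$ nonzero.
 Here $\g(u) = y_i a_u$ for $u \in S_i$. Rescale $\f$ and $\g$ so that $\max_i |\g(r_i)| = 1$.
 Then $|y_i| \le 1/\alpha$ for all $i$, and Lemma \ref{Lemm: Rayleigh} and (\ref{Exp: gap}) give
 \begin{equation*}
  \|\f - \g\|_\infty^2 \le \|\f - \g\|_2^2
  \le \frac{2}{\Upsilon} \cdot \frac{k}{\alpha^2} < \theta^2 .
 \end{equation*}
 By (\ref{Exp: upper}), $|\g(v)| \le 1 - 2\theta$.
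 Hence $|\f(v)| < 1 - \theta < \max_i |\f(r_i)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: step 2}]
 Let $v$ be active. The vector $\f = \P^\top \X \p_v$ lies in $\FC$ and has entries
 $\f(u) = \p_u^\top \X \p_v$. The Cauchy-Schwarz inequality for the inner product given by $\X$
 yields $|\f(u)| \le 1 = \f(v)$ for all $u$. Thus $v \in R$ by Proposition \ref{Prop: max}.

 If fewer than $k$ nodes were active, some nonzero $\z \in \Real^k$ would be orthogonal to
 $\p_v$ for every active $v$. For small $t > 0$, the matrix $\X + t\z\z^\top$ would then be
 feasible and have a larger determinant than $\X$. So all $k$ nodes of $R$ are active.
\end{proof}

\subsection{Step 3}

\begin{theo} \label{Theo: step 3}
 All the points $\p_v$ are nonzero. The angle $\angle(\p_u, \p_v)$ is less than $\pi/4$ if $u$
 and $v$ lie in the same cluster, and greater than $\pi/4$ otherwise.
\end{theo}
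\begin{proof}
 Since $\P^\top$ preserves inner products, we may work with
 $\x_v = \P^\top \p_v = \Pib\e_v$ instead of $\p_v$. We have $\sum_v \|\x_v\|_2^2 = k$,
 $\sum_v a_v^2 = k$ and $\sum_{v \in S_i} a_v \x_v = \Pib\g_i$. Expanding the squares and
 applying Lemma \ref{Lemm: Rayleigh}, we find
 \begin{equation} \label{Exp: sum}
  \sum_i \sum_{v \in S_i} \|\x_v - a_v \g_i\|_2^2
  = 2k - 2\sum_i \g_i^\top \Pib \g_i
  = 2 \sum_i \|\g_i - \Pib\g_i\|_2^2
  \le \frac{4k}{\Upsilon}.
 \end{equation}
 By (\ref{Exp: gap}) and (\ref{Exp: lower}), for $v \in S_i$ the point $\x_v$ therefore lies in
 the open ball with center $a_v \g_i$ and radius $a_v \sin(\pi/8)$. Hence $\x_v$ is nonzero and
 $\angle(\x_v, \g_i) < \pi/8$. Since $\angle(\g_i, \g_j) = \pi/2$ for $i \neq j$, both claims
 about angles follow from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: main}}

\begin{proof}
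 By Theorem \ref{Theo: step 2}, Step 2 ends with $I = R$, and we may number its elements so that
 $u_i = r_i$. Let $v \in S_i$. By Theorem \ref{Theo: step 3},
 $\bar{\p}_{r_i}^\top \bar{\p}_v > \cos(\pi/4) > \bar{\p}_{r_j}^\top \bar{\p}_v$ for every
 $j \neq i$, so Step 3 puts $v$ in $T_i$. Thus $T_i = S_i$ for all $i$.
\end{proof}

\section{Connection with Computing Separable NMFs} \label{Sec: NMF}

Mizutani observed that finding $R$ resembles computing a separable nonnegative matrix
factorization (NMF) in the presence of noise. In Section 7 of \cite{Miz21a}, he asked whether a
result like Theorem \ref{Theo: main} holds when SPA, a standard algorithm for that problem,
takes the place of the ellipsoid.

SPA chooses nodes $u_1, \ldots, u_k$ in turn. Let $\N_j$ be the orthogonal projection of
$\Real^k$ onto the orthogonal complement of $\p_{u_1}, \ldots, \p_{u_{j-1}}$.
Then $u_j$ is any node $u$ that maximizes $\|\N_j \p_u\|_2$.

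\begin{coro}
 If $\Upsilon > 4k / (\theta\alpha)^2$, then SPA applied to $\p_1, \ldots, \p_n$ returns $R$.
 Consequently, Theorem \ref{Theo: main} also holds with Step 2 replaced by SPA.
\end{coro}
\begin{proof}
 The points $\p_u$ span $\Real^k$ and $\N_j$ is nonzero for $j \le k$, so $\N_j \p_{u_j}$ is
 nonzero. In particular, $u_j$ differs from the earlier choices. The vector
 $\f = \P^\top \N_j \p_{u_j} \in \FC$ has entries $\f(u) = (\N_j \p_u)^\top (\N_j \p_{u_j})$, so
 $\|\f\|_\infty = \f(u_j) > 0$ by the Cauchy-Schwarz inequality.
 Proposition \ref{Prop: max} gives $u_j \in R$. The analysis of Step 3 is unchanged.
\end{proof}

In effect, the maximum principle lets us reason as Gillis and Vavasis \cite{Gil14} do in the
noiseless case. SPA is also the pivoting rule of the column-pivoted QR factorization, which
Damle et al.\ used for spectral clustering. Their Lemma 1 in \cite{Dam16} shows that it picks
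some node from each cluster when the projections onto the eigenvector space and the indicator
space are less than $2^{-k}/\sqrt{n}$ apart in the spectral norm.

\section{Discussion and Future Research}

The proof gives a meaning to each factor of the threshold. The number $k/\alpha^2$ is the cost
of passing from the squared Euclidean norm to the squared maximum norm on $\GC$, and $\theta$ is
the relative error that Steps 2 and 3 can tolerate. We have aimed at a short argument and have
not tried to optimize the threshold. Two matters are not addressed here.
\begin{itemize}
 \item If some cluster has two nodes of largest degree, then $\theta = 0$ and
       Theorem \ref{Theo: main} says nothing. The maximum principle can fail in this case, as a
       disjoint union of $k$ triangles shows.
 \item The question in \cite{Miz21a} also mentions the successive nonnegative projection
       algorithm, which our corollary does not cover.
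\end{itemize}

\begin{thebibliography}{99}

\bibitem{Dam16}
A.~Damle, V.~Minden, and L.~Ying.
Robust and efficient multi-way spectral clustering.
arXiv:1609.08251, 2016.

\bibitem{Gil14}
N.~Gillis and S.~A. Vavasis.
Fast and robust recursive algorithms for separable nonnegative matrix factorization.
{\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36(4), 2014.

\bibitem{Joh48}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In {\em Studies and Essays Presented to R.~Courant on his 60th Birthday}. Interscience, 1948.

\bibitem{Kol16}
P.~Kolev and K.~Mehlhorn.
A note on spectral clustering.
In {\em Proceedings of ESA}, 2016.

\bibitem{Lee14}
J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan.
Multiway spectral partitioning and higher-order Cheeger inequalities.
{\em Journal of the ACM}, 61(6), 2014.

\bibitem{Mac22}
P.~Macgregor and H.~Sun.
A tighter analysis of spectral clustering, and beyond.
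In {\em Proceedings of ICML}, 2022. arXiv:2208.01724.

\bibitem{Miz14}
T.~Mizutani.
Ellipsoidal rounding for nonnegative matrix factorization under noisy separability.
{\em Journal of Machine Learning Research}, 15, 2014.

\bibitem{Miz21a}
T.~Mizutani.
Convex programming based spectral clustering.
{\em Machine Learning}, 110, 2021. Numbering follows arXiv:1805.04246.

\bibitem{Miz21b}
T.~Mizutani.
Improved analysis of spectral algorithm for clustering.
{\em Optimization Letters}, 15, 2021. arXiv:1912.02997.

\bibitem{Ng02}
A.~Y. Ng, M.~I. Jordan, and Y.~Weiss.
On spectral clustering: Analysis and an algorithm.
In {\em Advances in Neural Information Processing Systems 14}, 2002.

\bibitem{Pen17}
R.~Peng, H.~Sun, and L.~Zanetti.
Partitioning well-clustered graphs: Spectral clustering works!
{\em SIAM Journal on Computing}, 46(2), 2017.

\bibitem{Sch15}
G.~Schiebinger, M.~J. Wainwright, and B.~Yu.
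The geometry of kernelized spectral clustering.
{\em Annals of Statistics}, 43(2), 2015.

\bibitem{Shi00}
J.~Shi and J.~Malik.
Normalized cuts and image segmentation.
{\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 22(8), 2000.

\bibitem{Sin16}
A.~K. Sinop.
How to round subspaces: A new spectral clustering algorithm.
In {\em Proceedings of SODA}, 2016. Numbering follows arXiv:1503.00827.

\end{thebibliography}

\end{document}
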